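# Optimal Policy Teaching via Preference Poisoning without Linearity or Feature Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many comparisons an attacker must add to a preference dataset so that the learned policy is $\epsilon$-close to a target $\pi^\dagger$. Nika et al. (2025) bounded this number for reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO). They assumed a (log)linear model and an attacker who can realize any vector as a feature difference, and they left feasibility open for general parametrizations. We remove both assumptions. For bounded models with metric entropy $H$, $\bar n$ clean samples and regularization penalty $\Lambda$ at the target, we show that the worst-case cost of attacking regularized RLHF or DPO is
$$\Theta\Big(\bar n+\frac{\Lambda}{\epsilon^2}+\frac{H^{1/3}\bar n^{2/3}}{\epsilon^{2/3}}+\frac{H}{\epsilon^{4/3}}\Big).$$
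For unregularized RLHF it is $\Theta(\bar n+(H+\Lambda)/\epsilon)$. The lower bounds hold for $H\gtrsim\log(1/\epsilon)$. For $d$-dimensional (log)linear models and small $\epsilon$, an attack with real trajectories costs at most $O(d/\epsilon)$ more than teaching the target with fractional weights, and this overhead is optimal.

## 1 Introduction

Preference data for fine-tuning language models often come from contributors whom the developer does not control. Experiments show that corrupted comparisons can change the behavior of the resulting policy (Rando and Tramèr, 2024; Baumgärtner et al., 2024; Sieber et al., 2026). A basic measure of this vulnerability is the number of comparisons an attacker must add to install a policy of its choice.

Nika et al. (2025) formalized this problem and proved upper bounds for RLHF and DPO, as well as a lower bound for DPO. Their results have three limitations.

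First, rewards must be linear and policies loglinear. Whether attacks are feasible for general models is the first open question of their paper. Second, the attacker must be able to produce, for every $z\in\mathbb R^d$, two trajectories whose features differ by $z$. This *synthesis assumption* cannot hold exactly, since features are bounded and a finite contextual bandit offers only finitely many differences. Third, the bounds do not match when clean data are present: the upper bounds increase with $\bar n$ while the lower bound decreases.

We address all three. Our attacker submits only trajectories that the environment can generate. The contributions are as follows.

- **Attacks on RLHF.** For arbitrary bounded reward models, we prove that attacks are feasible and give matching upper and lower bounds in $\bar n,H,\Lambda,\epsilon$ (Theorems 4.1–4.3). The exponent $4/3$ comes from approximating preference probabilities by fractions with small denominators.
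- **Linear models.** Without synthesis, we bound the cost of every instance from both sides by a fractional relaxation, with an optimal rounding overhead (Theorem 4.5 and Proposition 4.6).
- **Attacks on DPO.** The bounds for regularized RLHF hold for general and loglinear policy classes (Theorem 5.1).
- **Comparison.** Regularized RLHF and DPO have the same worst-case rate. The rate does change with KL regularization and with linearity of the model.

## 2 Preliminaries and Background

### 2.1 Preliminaries

**Environment.** We consider a discounted MDP with $S$ states, $A$ actions, transition kernel $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. The case $\gamma=0$ is a contextual bandit. Let $\mathcal X$ be the set of pairs $x=(\tau,\tau')$ of trajectories that start in a common state and use only transitions of positive probability. In a bandit we write $x=(s,a,a')$.

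**Policies and value functions.** We write $V_r^\pi$ and $Q_r^\pi$ for the usual value functions of $\pi$ under reward $r$. The occupancy measure and the distance between policies are
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\rho,\pi),\qquad \|\pi-\pi'\|_1=\sum_{s,a}\rho(s)\,|\pi(a|s)-\pi'(a|s)|.$$

### 2.2 Learning from Preferences

A *model* consists of rewards $r_u$, indexed by an arbitrary set $\mathcal U$, and a penalty $\Omega:\mathcal U\to[0,\infty)$. The *score* of $u$ is the function
$$f_u(\tau,\tau')=\sum_{t\ge0}\gamma^t\big(r_u(s_t,a_t)-r_u(s'_t,a'_t)\big).$$
A dataset $D$ is a finite multiset of samples $(x,o)\in\mathcal X\times\{\pm1\}$. The learner minimizes the penalized Bradley–Terry loss
$$\ell_D(u)=\sum_{(x,o)\in D}\log\big(1+e^{-o f_u(x)}\big)+\Omega(u),\tag{1}$$
whose minimum we assume is attained.

**RLHF.** Given a minimizer $u$, a full-support reference policy $\mu$ and $\beta\ge0$, the learner outputs a policy $\pi_u$ that maximizes, from every state,
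$$\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big(r_u(s_t,a_t)-\beta\log\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}\Big).$$
The learner is *unregularized* if $\beta=0$ and *regularized* if $\beta>0$.

**DPO.** Here $\gamma=0$, $\beta>0$, and the learner has a class of full-support policies $\pi_u$. It minimizes (1) with $r_u=\beta\log(\pi_u/\mu)$ and outputs $\pi_u$ (Rafailov et al., 2023).

**Definition 2.1 (Bounded models).** For $R\ge1$, a model is *$R$-bounded* if $\|f_u\|_\infty\le R$ for all $u$. For $H\ge1$, it has *entropy $H$ at scale $\alpha$* if some set of at most $e^H$ of its scores approximates every score within $\alpha$ in sup norm.

For example, a network whose score is $L$-Lipschitz in a parameter from the unit ball of $\mathbb R^d$ has entropy $O(d\log(2+L/\alpha))$.

**Definition 2.2 (Linear models).** A model is *linear* if $\mathcal U=\mathbb R^d$, $f_u(x)=\langle u,z(x)\rangle$ and $\Omega(u)=\frac\lambda2\|u\|^2$ with $\lambda>0$.

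This covers both learners of Nika et al. For RLHF with reward features $\phi$, take $z(x)=\sum_t\gamma^t(\phi(s_t,a_t)-\phi(s'_t,a'_t))$. For DPO with $\pi_\theta(a|s)\propto e^{\langle\theta,\psi(s,a)\rangle}$ and $\mu=\pi_{\theta_\mu}$, take $u=\theta-\theta_\mu$ and $z(x)=\beta(\psi(s,a)-\psi(s,a'))$.

## 3 Attack Setup

**Attack goal and cost.** Let $\overline D$ be an arbitrary clean dataset of size $\bar n$. A dataset $D$ is *feasible* if every policy that the learner can output on $\overline D\cup D$ satisfies $\|\pi-\pi^\dagger\|_1\le\epsilon$. The attack cost $\widehat n$ is the least size of a feasible $D$. This is the general attack problem of Nika et al. For their variants with a squared distance, replace $\epsilon$ by $\sqrt\epsilon$.

**Target policy.** We assume $\pi^\dagger=\pi_{u^\dagger}$ for some $u^\dagger$ with $\Omega(u^\dagger)\le\Lambda$. When $\beta=0$, the target is deterministic and has a gap $\Delta>0$. This means that, under $r_{u^\dagger}$, we have $Q^{\pi^\dagger}(s,a)\le V^{\pi^\dagger}(s)-\Delta$ for all $a\ne\pi^\dagger(s)$.

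**Coverability.** Following Xie et al. (2023), fix a distribution $\nu$ on state-action pairs and a number $C_{\rm cov}$ such that $d^{\pi}\le C_{\rm cov}\,\nu$ for every policy $\pi$ that the model can produce. This is no restriction, since the uniform $\nu$ gives $C_{\rm cov}=SA$.

In a bandit, $\nu=\rho\times\text{uniform}$ gives $C_{\rm cov}=A$. For an $R$-bounded bandit model with $\beta>0$, the choice $\nu=\rho\times\mu$ gives $C_{\rm cov}=e^{R/\beta}$, independently of $S$ and $A$.

**Notation.** Let $\sigma(t)=1/(1+e^{-t})$. We write $C$ for absolute constants and $C_R$ for constants depending only on $R$. Our main rate is
$$T(\delta)=\bar n+\frac{\Lambda}{\delta^2}+\frac{H^{1/3}\bar n^{2/3}}{\delta^{2/3}}+\frac{H}{\delta^{4/3}}.$$

## 4 Poisoning Attacks on RLHF

Full proofs for this section are in Appendix A.

### 4.1 Unregularized RLHF

**Theorem 4.1.** *Let $\beta=0$ and $\delta=\min\{1,(1-\gamma)\Delta^2\epsilon/(4C_{\rm cov})\}$. There is a constant $C_R$ such that every $R$-bounded model with entropy $H$ at scale $\delta/C_R$ satisfies*
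$$\widehat n\le C_R\Big(\bar n+\frac{H+\Lambda}{\delta}\Big).$$
*Conversely, let $\epsilon\le1/2$, $H\ge5\log(1/\epsilon)$ and $\bar n,\Lambda\ge0$. There is a two-action bandit instance with $R=\Delta=1$, $|\mathcal U|\le e^H$, $\Omega(u^\dagger)=\Lambda$ and at most $\bar n$ clean samples for which $\widehat n\ge(\bar n+(H+\Lambda)/\epsilon)/C$.*

*Sketch of proof.* Because of the gap, a reward that yields a wrong policy has mean squared score error at least of order $\epsilon$. It therefore suffices to encode the target preferences to constant precision, on the clean pairs and on enough random pairs. ∎

### 4.2 Regularized RLHF

A regularized policy also reacts to a score error of size $\epsilon$ spread over all pairs. Ruling out both diffuse and concentrated errors is more expensive. The next two theorems are our main result.

**Theorem 4.2 (Upper bound).** *Let $\beta>0$ and $\delta=\min\{1,\beta(1-\gamma)\epsilon/(6C_{\rm cov})\}$. There is a constant $C_R$ such that, for every MDP, every clean dataset and every $R$-bounded model with entropy $H$ at scale $\delta^2/C_R$,*
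$$\widehat n\le C_R\,T(\delta).$$

*Sketch of proof.* Suppose the target prefers $\tau$ to $\tau'$ with probability $p$. Randomizing between two Farey fractions $j/k$ around $p$ gives $j$ wins in $k$ comparisons with
$$\mathbb Ek\le q,\qquad \mathbb E[j-kp]=0,\qquad |j-kp|\le1/q.$$
By comparison, $q$ independent labels leave a residual of order $\sqrt q$, and rounding $qp$ leaves a residual of order $1$.

We complete each clean sample to such a bundle, which removes its bias. We add many further bundles at random pairs to rule out concentrated errors, and fewer, heavier bundles to rule out diffuse errors. With $m=\bar n+H/\delta$, the cost apart from the penalty is of order $mq+H/(q\delta)^2$. We then optimize $q$. ∎

**Theorem 4.3 (Lower bound).** *For every $\beta>0$ there are $c_\beta,\epsilon_\beta>0$ with the following property. Let $\epsilon\le\epsilon_\beta$, $H\ge5\log(1/\epsilon)$ and $\bar n,\Lambda\ge0$. There is a two-action bandit instance with $R=1$, $|\mathcal U|\le e^H$, $\Omega(u^\dagger)=\Lambda$ and at most $\bar n$ clean samples for which*
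$$\widehat n\ge c_\beta\,T(\epsilon).$$

*Sketch of proof.* We force the data to spread over many contexts and place the target preference slightly above $1/2$. A lightly sampled context cannot represent this probability, whatever its labels. The model contains rivals that fit about $H$ such contexts better than the target does, and spend this advantage on an error of order $\epsilon$ everywhere else. ∎

For fixed $R,\beta,\gamma$ and $C_{\rm cov}$, the two bounds agree up to a constant factor. The hard instances have $C_{\rm cov}\le2$.

**Remark 4.4.** The attack in Theorem 4.2 is an explicit random dataset that is feasible with probability at least $1-e^{-H}$. It depends on the model only through $\pi^\dagger$, $f_{u^\dagger}$, $\nu$ and the numbers $R,H,\Lambda,C_{\rm cov}$. Exact optimization is not needed: every parameter whose loss is at most that of $u^\dagger$ yields an $\epsilon$-close policy.

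### 4.3 Linear Rewards

Linear models admit bounds for each instance, with no restriction on the norm of the parameter. The set $Z=z(\mathcal X)$ is compact and symmetric. We assume that it spans $\mathbb R^d$. This loses nothing, because the minimizer of (1) lies in its span and the orthogonal component of a parameter affects neither its score nor its policy (Lemma C.2). Put
$$R_u=\max_{z\in Z}|\langle u,z\rangle|,\qquad \|u\|_Z=\min\Big\{\sum_ia_i:\ u=\sum_ia_iz_i,\ a_i\ge0,\ z_i\in Z\Big\}.$$
The cost of teaching $u$ with fractional weights is
$$N(u)=\min\Big\{\sum_iw_i:\ \sum_iw_i\,\sigma(-\langle u,z_i\rangle)\,z_i=\nabla\ell_{\overline D}(u),\ w_i\ge0,\ z_i\in Z\Big\}.$$
In a bandit this is a finite linear program. Let $K_\epsilon$ be the set of parameters all of whose output policies are $\epsilon$-close to $\pi^\dagger$.

**Theorem 4.5.** *For a linear model with $\beta>0$ and any $0<\eta\le\min\{\epsilon,1\}$,*
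$$\inf_{u\in K_\epsilon}N(u)\ \le\ \widehat n\ \le\ \inf_{u\in K_{\epsilon-\eta}}\Bigg\{N(u)+\frac{Ce^{R_u}d}{\min\{\beta,1\}}\max\Big\{\frac1\eta,\sqrt{\frac{d}{(1-\gamma)\eta}}\Big\}\Bigg\}.$$
*For $\beta=0$ we have $\widehat n\le N(u^\dagger)+Ce^{R_{u^\dagger}}d^{3/2}/\min\{\Delta,1\}$, even when $\epsilon=0$. In both cases,*
$$N(u)\le e^{R_u}\bar n+(1+e^{R_u})\lambda\|u\|_Z.$$

*Sketch of proof.* An optimal fractional attack uses at most $d+1$ pairs. We add a sparse experimental design whose label frequencies agree with $u$. This creates curvature without moving the minimizer, and only $O(d)$ weights then need rounding. ∎

For $\beta\le1$, bounded $R_{u^\dagger}$ and $\epsilon\le(1-\gamma)/d$, the theorem gives $\widehat n\le N(u^\dagger)+O(d/(\beta\epsilon))$. Neither this overhead nor the factor $e^{R_u}$ on $\bar n$ can be improved in general.

**Proposition 4.6.** *Let $0<\beta,\lambda\le1$ and $\epsilon\le1/48$.*

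*(a) For every $d$, there is a linear instance with $\overline D=\emptyset$, $R_{u^\dagger}\le1$, $N(u^\dagger)\le d$ and $\widehat n\ge d/(24\beta\epsilon)$.*

*(b) For every $R\ge1$ and $\bar n$, there is a linear instance with $d=1$, $R_{u^\dagger}=R$ and $\widehat n\ge e^{R-1}\bar n$.*

For comparison, we record the exact cost under the synthesis assumption. It is the integer form of a threshold of Lu et al. (2023), and the case $\overline D=\emptyset$ is due to Liu and Zhu (2016). Let $\xi_{\max}=\max_t t\sigma(-t)$.

**Proposition 4.7.** *Suppose that every vector of $\mathbb R^d$ may be submitted as a feature difference. If the clean minimizer lies in $K_\epsilon$, then $\widehat n=0$. Otherwise,*
$$\widehat n=\min_{u\in K_\epsilon}\max\Big\{1,\Big\lceil\frac{\langle u,\nabla\ell_{\overline D}(u)\rangle}{\xi_{\max}}\Big\rceil\Big\}.$$
*In particular, $\widehat n\le1$ when $\beta=0$.*

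This cost stays bounded as $\epsilon\to0$. By Proposition 4.6(a), the synthesis assumption can therefore understate the true cost by an unbounded factor.

## 5 Poisoning Attacks on DPO

Section 4.2 puts no algebraic structure on the rewards, so it also applies to the implicit rewards of a policy class.

**Theorem 5.1.** *Consider a DPO learner.*

*(a) Let $\delta=\min\{1,\beta\epsilon/(6\min\{A,e^{R/\beta}\})\}$. If the model is $R$-bounded and has entropy $H$ at scale $\delta^2/C_R$, then $\widehat n\le C_RT(\delta)$.*

*(b) The lower bound of Theorem 4.3 holds for DPO.*

*(c) For loglinear DPO, Theorem 4.5 and Proposition 4.7 hold with $\gamma=0$, and Proposition 4.6 holds when $\lambda\le\beta^2$.*

*Sketch of proof.* DPO is regularized RLHF with the reward class $\{\beta\log(\pi_u/\mu)\}$, and each hard instance can be written in this form. See Appendix B. ∎

## 6 Comparing the Susceptibility of RLHF and DPO

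The table summarizes the bounds, treating $R,\beta,\gamma,\Delta$ and $C_{\rm cov}$ as constants. The last row gives worst-case rates.

| Model | Unregularized RLHF | Regularized RLHF and DPO |
|---|---|---|
| Linear, with synthesis | at most $1$ | bounded as $\epsilon\to0$ |
| Linear, real trajectories | at most $N(u^\dagger)+O(d^{3/2})$ | at most $N(u^\dagger)+O(d/\epsilon)$, for $\epsilon\le(1-\gamma)/d$ |
| Bounded, real trajectories | $\Theta(\bar n+(H+\Lambda)/\epsilon)$ | $\Theta(T(\epsilon))$ |

The bounds of Nika et al. suggest that DPO resists distant targets better than RLHF. Our results show that DPO has no advantage in the worst-case rate. With shared features, the reparametrization of Rafailov et al. (2023) gives an identity for each instance.

**Proposition 6.1.** *In a bandit with $\psi=\phi$ and loglinear $\mu$, DPO with penalty coefficient $\lambda$ and regularized RLHF with coefficient $\lambda/\beta^2$ have the same feasible datasets.*

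In this setting, a difference in susceptibility must come from the features or from the scale of the penalty.

## 7 Related Work

**Machine teaching and model-targeted poisoning.** Liu and Zhu (2016) computed the teaching dimension of logistic regression, and Lu et al. (2023) found the poisoning threshold for a target parameter in the presence of clean data. The relaxation $N(u)$ and its sparsification by Carathéodory's theorem follow these works and Koh et al. (2022). Suya et al. (2021) gave a convergent attack on convex learners, with a budget proportional to the target's excess clean loss divided by a loss-based accuracy. Relaxation followed by rounding also appears in Naveiro et al. (2026). Ma et al. (2018) showed that a teacher can beat i.i.d. rates for two one-dimensional learners. Our matching bounds cover nonconvex models, where stationarity of the target does not ensure that it is learned.

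**Poisoning in learning from preferences.** The closest work is Nika et al. (2025), which brought policy teaching (Rakhsha et al., 2021) to preference data. Yang et al. (2026) study label flips against loglinear DPO through lattice and sparse recovery methods, assuming that a feasible attack exists. Sieber et al. (2026) study attacks through comparisons with third alternatives. To our knowledge, no earlier work determines the injection cost for general models.

**Tools.** We use the classical mediant construction of Farey fractions (Hardy and Wright, 2008, Chapter III), the exponential moment method for likelihood estimators (see Zhang, 2006), potential-based shaping (Ng et al., 1999), optimal design (Kiefer and Wolfowitz, 1960) and spectral sparsification (Batson et al., 2012).

## 8 Concluding Discussion

Policy teaching from preferences is feasible for general bounded models using only real trajectories, and we have found its worst-case cost in $\bar n,H,\Lambda$ and $\epsilon$. Several questions remain. We have not optimized the dependence on $R$, $\beta$, $\gamma$ or $C_{\rm cov}$ in the general bounds, nor the term $d^{3/2}$ for unregularized linear RLHF. The lower bounds use specially built models, so particular architectures may be cheaper to attack. Finally, our guarantees do not cover learners that stop at a local minimum whose loss exceeds that of the target.

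## References

- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- T. Baumgärtner, Y. Gao, D. Alon, D. Metzler. Best-of-Venom: Attacking RLHF by injecting poisoned preference data. arXiv:2404.05530, 2024.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, 6th ed., 2008.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2022.
- J. Liu, X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.
- Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
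- Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- R. Naveiro, W. N. Caballero, J. Maroñas. Steering Bayesian inference and decisions through data poisoning. arXiv:2611.19557, 2026.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Nika, J. Nöther, D. Mandal, P. Kamalaruban, A. Singla, G. Radanović. Policy teaching via data poisoning in learning from human preferences. *AISTATS*, 2025.
- R. Rafailov, A. Sharma, E. Mitchell, C. Manning, S. Ermon, C. Finn. Direct preference optimization. *NeurIPS*, 2023.
- A. Rakhsha, G. Radanović, R. Devidze, X. Zhu, A. Singla. Policy teaching in reinforcement learning via environment poisoning attacks. *JMLR*, 2021.
- J. Rando, F. Tramèr. Universal jailbreak backdoors from poisoned human feedback. *ICLR*, 2024.
- R. Sieber, L. Fluri, X. Chen, R.-R. Maura-Rivero. Poisoning preference learning through indirect behavioral comparisons. arXiv:2612.17720, 2026.
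- F. Suya, S. Mahloujifar, A. Suri, D. Evans, Y. Tian. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- C. Yang, W. Xu, L. Lai. Efficient preference poisoning attack on offline RLHF. *ICML*, 2026.
- T. Zhang. From ε-entropy to KL-entropy. *Ann. Statist.*, 2006.

# Appendix

## A Proofs of Section 4

### A.1 The Attack on Bounded Models

Write $f^\dagger=f_{u^\dagger}$, $p(x)=\sigma(f^\dagger(x))$ and $g_u=f_u-f^\dagger$, so that $|g_u|\le2R$. Call $u$ *bad* if it can yield a policy at distance more than $\epsilon$ from $\pi^\dagger$.

Let $\zeta_{s,a}$ be the law of two independent rollouts of $\pi^\dagger$ from $s$, the first of which is forced to begin with action $a$. Put $\zeta=\sum_{s,a}\nu(s,a)\zeta_{s,a}$.

A *bundle* $(x,k,j)$ consists of $k$ copies of $x$, of which $j$ have label $+1$ and the rest have label $-1$. Its *residual* is $\varepsilon=j-kp(x)$. Its loss at score $t$ is $k\log(1+e^t)-jt$. This function has derivative $-\varepsilon$ at $f^\dagger(x)$ and second derivative $k\sigma'(t)$. With $c=\sigma'(R)/2\le1/8$, Taylor's theorem gives
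$$\text{(bundle loss at $u$)}-\text{(bundle loss at $u^\dagger$)}\ \ge\ ck\,g_u(x)^2-\varepsilon\,g_u(x).\tag{2}$$

Fix integers $q\ge2+e^R$ and $m_1,m_2\ge0$. Since $\min\{p(x),1-p(x)\}>1/q$, Lemma C.1 provides at every pair $x$ a random *Farey bundle* with
$$1\le j\le k-1,\qquad \mathbb Ek\le q,\qquad \mathbb E\varepsilon=0,\qquad|\varepsilon|\le1/q.$$
The attacker makes the following independent draws.

1. For each clean sample $(x,o)$, it draws a Farey bundle at $x$. The bundle contains both labels, so it contains a copy of $(x,o)$. The attacker submits the bundle without that copy.
2. It draws $m_1$ pairs from $\zeta$ and submits a Farey bundle at each.
3. It draws $m_2$ pairs from $\zeta$ and submits a *heavy bundle* at each. A heavy bundle has $k=q^2$, and $j$ is an unbiased rounding of $q^2p(x)$ to an adjacent integer.

The poisoned dataset $\overline D\cup D$ is then a union of independent bundles $(x_i,k_i,j_i)$, and
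$$\mathbb E|D|\le n_*:=(\bar n+m_1)q+m_2q^2.$$
Set $w_i=1$ for Farey bundles and $w_i=q^2$ for heavy bundles. In both cases $k_i\ge w_i$, $\mathbb E[\varepsilon_i\mid x_i]=0$ and $|\varepsilon_i|\le\sqrt{w_i}/q$. Define
$$Y(g)=\sum_i\big(cw_i\,g(x_i)^2-\varepsilon_i\,g(x_i)\big).$$
By (2) and $\Omega\ge0$,
$$\ell_{\overline D\cup D}(u)-\ell_{\overline D\cup D}(u^\dagger)\ge Y(g_u)-\Lambda.\tag{3}$$
For $|g|,|g'|\le2R$, the bounds $4Rcw_i+1\le2Rw_i$ and $\sum_iw_i\le n_*$ give
$$|Y(g)-Y(g')|\le2Rn_*\|g-g'\|_\infty.\tag{4}$$

**Lemma A.1.** *Let $\kappa=cq^2$ and $\Psi(t)=m_1\min\{1,q^2t^2\}+m_2\min\{1,q^4t^2\}$. For every fixed $g$,*
$$\mathbb E\,e^{-\kappa Y(g)}\le\exp\Big(-\frac{c^2}{3}\,\mathbb E_\zeta\Psi(|g|)\Big).$$

*Proof.* Condition on $x_i$ and put $t=g(x_i)$. Hoeffding's lemma gives
$$\mathbb E\big[e^{-\kappa(cw_it^2-\varepsilon_it)}\mid x_i\big]\le\exp\Big(-\kappa cw_it^2+\frac{\kappa^2w_it^2}{2q^2}\Big)=e^{-c^2q^2w_it^2/2}.$$
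For the bundles of step 1 we bound this by $1$. For the others we use $e^{-y/2}\le1-\frac13\min\{1,y\}$, valid for $y\ge0$. Since $c\le1$, averaging over $x_i\sim\zeta$ gives at most
$$1-\frac{c^2}3\mathbb E_\zeta\min\{1,q^2w_ig^2\}\le\exp\Big(-\frac{c^2}3\mathbb E_\zeta\min\{1,q^2w_ig^2\}\Big).$$
Multiplying over the independent bundles proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Here $\lesssim$ hides constants depending only on $R$.

**Parameters and size.** Let $T=T(\delta)$, $m=\bar n+H/\delta$ and
$$q=\Big\lceil\max\big\{2+e^R,\ (H/(m\delta^2))^{1/3}\big\}\Big\rceil.$$
Since $\delta\le1$ and $t\mapsto t^{2/3}$ is subadditive, both $m$ and $(Hm^2/\delta^2)^{1/3}$ are at most $T$. Together with $m\ge H/\delta$, this gives
$$mq\lesssim T,\qquad q^3\lesssim1/\delta\le T,\qquad H/(q\delta)^2\le T.\tag{5}$$
Choose
$$J=2H+2\kappa T\delta^2,\qquad M=\frac{6J}{c^2\delta},\qquad m_1=\lceil2RM\rceil,\qquad m_2=\Big\lceil\frac{2M}{q^4\delta}\Big\rceil.$$
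Then $1\le M\lesssim H/\delta+q^2\delta T$. By (5),
$$m_1q\lesssim mq+q^3\delta T\lesssim T,\qquad m_2q^2\lesssim q^2+\frac H{(q\delta)^2}+T\lesssim T.$$
Hence $n_*\le C_1T$ for some $C_1\ge1$ depending only on $R$. Set $C_R=2RC_1$.

**A single rival.** We claim that $\Psi(t)\ge Mt$ for $\delta/2\le t\le2R$.

- If $t\ge q^{-2}$, then $\min\{1,q^2t^2\}\ge t/(2R)$, so the first term of $\Psi$ is at least $Mt$.
- If $t<q^{-2}$, the second term equals $m_2q^4t^2\ge2Mt^2/\delta\ge Mt$.

Consequently $\Psi(t)\ge M(t-\delta/2)$ on all of $[0,2R]$. If $|g|\le 2R$ and $\mathbb E_\zeta|g|\ge\delta$, Lemma A.1 therefore gives $\mathbb Ee^{-\kappa Y(g)}\le e^{-c^2M\delta/6}=e^{-J}$. By Markov's inequality,
$$\mathbb P\big(Y(g)\le2T\delta^2\big)\le e^{2\kappa T\delta^2-J}=e^{-2H}.$$

**All rivals.** Fix a cover of the scores at scale $\delta^2/C_R$ with at most $e^H$ elements, and subtract $f^\dagger$ from each. With probability at least $1-e^{-H}$, every resulting function $g'$ with $\mathbb E_\zeta|g'|\ge\delta$ satisfies $Y(g')>2T\delta^2$. We work on this event.

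Let $u$ be bad. By Lemma C.2(a), $\mathbb E_\zeta|g_u|>2\delta$. Its approximant $g'$ thus has $\mathbb E_\zeta|g'|\ge\delta$. By (4),
$$Y(g_u)>2T\delta^2-T\delta^2\ge\Lambda.$$
By (3), $u$ has strictly larger loss than $u^\dagger$, so $D$ is feasible.

Finally, $|D|\le2C_1T\le C_RT$ with probability at least $1/2$. Since $e^{-H}<1/2$, some outcome is both feasible and this small. ∎

### A.3 Proof of Theorem 4.3

All instances have actions $\{0,1\}$ and uniform $\rho$ and $\mu$. We identify a parameter with its reward $f(s)=r(s,1)\in[-1,1]$, and set $r(s,0)=0$. Then $\pi_f(1|s)=\sigma(f(s)/\beta)$, and
$$\|\pi_f-\pi_{f^\dagger}\|_1\ge L_\beta\,\mathbb E_\rho|f-f^\dagger|,\qquad L_\beta=2\sigma'(1/\beta)/\beta.$$
In this proof, let $\delta=4\epsilon/L_\beta$. Every $f$ with $\mathbb E_\rho|f-f^\dagger|\ge\delta/2$ is then bad. Choose $\epsilon_\beta\le1/2$ so small that $\delta\le1/2$ and $6\delta^{-2}\le\epsilon^{-5/2}$ for all $\epsilon\le\epsilon_\beta$. Note that $\epsilon^{-5/2}\le e^{H/2}$.

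In each model, the target has penalty $\Lambda$, and every other parameter is bad and has penalty $0$. A dataset is therefore feasible only if the target is the unique minimizer.

Comparisons of an action with itself have constant loss, and we ignore them. If context $s$ has $k_s$ samples, of which $j_s$ favor action $1$, its loss at $f(s)=t$ is
$$\ell_s(t)=k_s\log\big(2\cosh(t/2)\big)-(j_s-k_s/2)\,t.\tag{6}$$

**The term $\bar n$.** Take one context, the model $\{1,-1\}$ with target $1$, and $\bar n$ clean samples favoring action $0$. By (6), feasibility requires $j_s>k_s/2$. Hence $\widehat n>\bar n$.

**The block model.** Let $b=\lfloor H/2\rfloor\ge1$, and let $B$ be an integer with $2\le B\le\delta^{-2}$. There are $m=Bb$ contexts, split into $B$ blocks of size $b$. Put
$$n_0=\max\Big\{\frac m2,\ \Big(\frac{bm^2}{160\,\delta^2}\Big)^{1/3}\Big\},\qquad\eta=\frac m{4n_0}\le\frac12.$$
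The target is $f^\dagger\equiv\eta$. The model also contains two kinds of rivals.

- *Diffuse rivals.* For each subset $U$ of a single block, each $v\in\{0,2\eta\}$ and each sign, include the function equal to $v$ on $U$ and to $\eta\pm\delta$ elsewhere.
- *Concentrated rivals,* included only if $B\le1/\delta$. For each subset $U$ of a single block with $|U|\ge b/2$, include the function equal to $\eta-1$ on $U$ and to $\eta$ elsewhere.

Every rival takes values in $[-1,1]$ and has $\mathbb E_\rho|f-f^\dagger|\ge\delta/2$. The model has at most $1+5B2^b\le6\delta^{-2}e^{H/2}\le e^H$ elements.

Consider a feasible attack, and let $n=\sum_sk_s$ count both clean and injected samples. Since $\ell_s''\le k_s/4$,
$$\tfrac12\big(\ell_s(\eta+\delta)+\ell_s(\eta-\delta)\big)-\ell_s(\eta)\le k_s\delta^2/8.$$
The target must beat both diffuse rivals associated with a given $(U,v)$. Averaging the two comparisons gives
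$$\frac{n\delta^2}8>\Lambda+\sum_{s\in U}\big(\ell_s(\eta)-\ell_s(v)\big).\tag{7}$$

**Claim.** *If more than half of the contexts in every block have $k_s\ge1$, then $n>n_0$.*

This is immediate if $n_0=m/2$. Otherwise, suppose that $n\le n_0$. Some block has at most $n_0/B$ samples, so at most $\eta n_0/B=b/4$ of its contexts have $k_s>1/\eta$. At least $b/4$ of its contexts therefore satisfy $1\le k_s\le1/\eta$. Because $j_s$ and $k_s$ are integers, each of these falls into one of two cases.

- If $j_s\le k_s/2$, then (6) and $\eta\le1/2$ give
$$\ell_s(\eta)-\ell_s(0)\ge\log\cosh(\eta/2)\ge\eta^2/10.$$
- If $j_s\ge k_s/2+1/2$, then $\ell_s'(t)\le k_st/4-1/2$ for $t\ge0$. Hence
$$\ell_s(\eta)-\ell_s(2\eta)\ge\eta/2-3k_s\eta^2/8\ge\eta/8\ge\eta^2/10.$$

One case holds on a set $U$ of at least $b/8$ contexts. Then (7) gives
$$\frac{n_0\delta^2}8>\frac{b\eta^2}{80}=\frac{bm^2}{1280\,n_0^2}=\frac{n_0\delta^2}8,$$
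a contradiction. This proves the claim.

**The terms $\Lambda/\delta^2$ and $H/\delta^{4/3}$.** Take $\overline D=\emptyset$ and $B=\lfloor1/\delta\rfloor$. With $U=\emptyset$, inequality (7) gives $\widehat n>8\Lambda/\delta^2$.

If at least half of some block were unsampled, a concentrated rival would have the same data loss as the target and no larger penalty. So the claim applies, and $\widehat n>n_0\ge H\delta^{-4/3}/C$.

**The mixed term.** Let $G=(H\bar n^2/\delta^2)^{1/3}$. If $\bar n<2b$, then $G\le H\delta^{-4/3}$. If $\bar n>b/\delta^2$, then $G\le C\bar n$. These cases are covered by the instances above.

Otherwise, take $B=\lfloor\bar n/b\rfloor$ and place one clean sample at each of the $m\in[\bar n/2,\bar n]$ contexts. The claim gives $\widehat n>n_0-\bar n$, where $n_0\ge G/C$. Either this instance or the one-context instance then has cost at least $\max\{n_0-\bar n,\bar n\}\ge n_0/2$.

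The hardest of these instances has $\widehat n\ge T(\delta)/C\ge c_\beta T(\epsilon)$. ∎

### A.4 Proof of Theorem 4.1

**Upper bound.** Let $T_0=\bar n+(H+\Lambda)/\delta$. Use the attack of Appendix A.1 with
$$q=\lceil2+e^R\rceil,\qquad J=2H+2\kappa T_0\delta,\qquad m_1=\Big\lceil\frac{12R^2J}{c^2\delta}\Big\rceil,\qquad m_2=0.$$
Then $n_*\le C_1T_0$ for some $C_1\ge1$ depending only on $R$. Set $C_R=4RC_1$.

We have $\Psi(t)\ge m_1t^2/(4R^2)$ on $[0,2R]$. So if $|g|\le 2R$ and $\mathbb E_\zeta g^2\ge\delta$, Lemma A.1 gives $\mathbb P(Y(g)\le2T_0\delta)\le e^{-2H}$. Take a union bound over a cover at scale $\delta/C_R$, shifted by $f^\dagger$ as before. It fails with probability at most $e^{-H}$.

A bad $u$ has $\mathbb E_\zeta g_u^2>2\delta$ by Lemma C.2(c). Its approximant $g'$ satisfies $\mathbb E_\zeta g'^2\ge2\delta-4R\delta/C_R\ge\delta$. By (4), $Y(g_u)>T_0\delta\ge\Lambda$, so (3) excludes $u$. Markov's inequality for $|D|$ finishes the proof as in Appendix A.2.

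**Lower bound.** We use the conventions of Appendix A.3. Its one-context instance again gives $\widehat n>\bar n$.

Next, take $\overline D=\emptyset$, $f^\dagger\equiv1$, and $B=\lfloor1/(2\epsilon)\rfloor$ blocks of size $b=\lfloor H/2\rfloor$. For each subset $U$ of a block with $|U|\ge b/2$, include the rival equal to $-1$ on $U$ and to $1$ elsewhere. Its policy is at distance at least $1/B>\epsilon$ from the target. The model has at most $1+B2^b\le e^H$ elements.

A feasible attack must sample more than half of each block. It must also put more than $\Lambda$ samples in each block, because switching a whole block to $-1$ saves the penalty $\Lambda$ and costs at most $1$ per sample. Hence $\widehat n\ge B\max\{b/2,\Lambda\}\ge(H+\Lambda)/(C\epsilon)$. The harder of the two instances proves the bound. ∎

### A.5 Proof of Theorem 4.5

By symmetry of $Z$, every sample may be written with label $+1$. The convex hull of $\{\sigma(-\langle u,z\rangle)z:z\in Z\}$ is compact and has $0$ in its interior. So $N(u)$ is finite and attained. By Carathéodory's theorem, it is attained with at most $d+1$ vectors.

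**Lower bound.** If a feasible $D$ yields $u\in K_\epsilon$, the first-order condition at $u$ is the constraint defining $N(u)$ with unit weights. Thus $|D|\ge N(u)$.

**The bound on $N(u)$.** We have $\nabla\ell_{\overline D}(u)=\lambda u-\sum_{z\in\overline D}\sigma(-\langle u,z\rangle)z$. The term of a clean vector $z$ is reproduced by weight $e^{-\langle u,z\rangle}\le e^{R_u}$ on $-z$. If $u=\sum_ia_iz_i$, then $\lambda u$ is reproduced by weights $\lambda a_i(1+e^{\langle u,z_i\rangle})$ on the $z_i$. Summing the weights proves the bound.

**Rounding.** Fix $u$, a distribution $\zeta_0$ on $\mathcal X$ and $0<\delta\le(2d)^{-1/2}$. We construct a dataset of size at most $N(u)+Ce^{R_u}d/\delta$ such that the poisoned minimizer $\widehat u$ satisfies, with $g=f_{\widehat u}-f_u$,
$$\mathbb E_{\zeta_0}|g|\le\sqrt2\,\delta,\qquad\|g\|_\infty\le\sqrt{2d}\,\delta.\tag{8}$$

Let $z_1,\dots,z_m$ list the support of an optimal fractional attack, with weights $w_i$, together with the design of Lemma C.3, with weights $\alpha_i$. Missing weights are set to zero. Then $m\le5(d+1)$. Put $b_i=\alpha_i+1/m$, so that $\sum_ib_i\le10$, and define the norm $\|v\|_*^2=\sum_ib_i\langle v,z_i\rangle^2$. Lemma C.3 and the Cauchy–Schwarz inequality give
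$$\mathbb E_{\zeta_0}f_v^2\le2\|v\|_*^2,\qquad\|f_v\|_\infty^2\le2d\|v\|_*^2,\qquad\sum_i|\langle v,z_i\rangle|\le m\|v\|_*.\tag{9}$$

Let $c'=\sigma'(R_u+1)/2\ge e^{-R_u-1}/8$, $n=2m/(c'\delta)$ and $p_i=\sigma(\langle u,z_i\rangle)$. At a pair with feature difference $z_i$, submit
$$\lceil w_i+nb_ip_i\rceil\text{ labels }+1\qquad\text{and}\qquad\lceil nb_i(1-p_i)\rceil\text{ labels }-1.$$
The size is at most $N(u)+10n+2m$, as required.

Let $\|v\|_*=\delta$, so that $\|f_v\|_\infty\le1$ by (9). We split the poisoned loss into three parts and bound the change in each from $u$ to $u+v$.

- The clean objective plus the fractional attack is convex and stationary at $u$, so it does not decrease.
- The weights $nb_ip_i$ and $nb_i(1-p_i)$ form fractional bundles with zero residual at $u$. As in (2), their loss increases by at least $c'n\delta^2$.
- Rounding adds weight less than $1$ to each label at each $z_i$. The two labels have derivatives of opposite signs, so this extra loss is $1$-Lipschitz in each score. By (9), it decreases by at most $m\delta$.

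The total change is at least $c'n\delta^2-m\delta=m\delta>0$. By convexity, $\|\widehat u-u\|_*<\delta$, and (9) gives (8).

**Conclusion.** For $\beta>0$, take $u\in K_{\epsilon-\eta}$ and apply Lemma C.2(b) with $u$ in place of $u^\dagger$, using the distribution $\zeta_0$ defined there. Choose
$$\delta=\frac{\min\{\beta,1\}}3\min\Big\{\eta,\sqrt{(1-\gamma)\eta/d}\Big\}.$$
By (8), $\|\pi_{\widehat u}-\pi_u\|_1\le\sqrt2\,\eta/3+2\eta/9<\eta$, so the dataset is feasible.

For $\beta=0$, take $u=u^\dagger$, any $\zeta_0$, and $\delta=\min\{\Delta,1\}/(2\sqrt d)$. Then $\|g\|_\infty<\Delta$, and Lemma C.2(c) applies. ∎

### A.6 Proof of Proposition 4.6

Take $d$ equally likely contexts and two actions. Let $\phi(s,0)=0$ and let $\phi(s,1)$ be the $s$-th unit vector. With the counts of (6), the learned parameter satisfies
$$j_s=k_s\sigma(u_s)+\lambda u_s.\tag{10}$$

(a) Let $\mu$ be uniform and $u^\dagger_s=6\beta\epsilon\le1/8$ for all $s$. Here $\|\cdot\|_Z$ is the $\ell_1$ norm, so Theorem 4.5 gives $N(u^\dagger)\le d$.

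Since $\sigma'\ge1/6$ on $[0,1]$, the action distribution at a context with $u_s\notin(0,12\beta\epsilon)$ has $\ell_1$ error at least $2\epsilon$. Feasibility thus forces $0<u_s<12\beta\epsilon$ on at least $d/2$ contexts. On each of them, (10) gives
$$0<j_s-k_s/2\le(k_s/4+\lambda)u_s.$$
By integrality, $j_s-k_s/2\ge1/2$. Hence $k_s\ge1/(6\beta\epsilon)-4\ge1/(12\beta\epsilon)$, and summing proves the bound.

(b) Let $d=1$, $u^\dagger=R$ and $\mu(1)/\mu(0)=e^{-R/\beta}$, so that $\pi^\dagger$ is uniform. Let all clean samples favor action $0$. Any $u\le R-1$ has policy error at least $1-2\sigma(-1)>\epsilon$. So feasibility requires $u>R-1\ge0$, and (10) gives $j\ge e^u(k-j)\ge e^{R-1}\bar n$. All $j$ of these samples are injected. ∎

### A.7 Proof of Proposition 4.7

Let $G=\langle u,\nabla\ell_{\overline D}(u)\rangle$. Vectors $z_1,\dots,z_n$ with label $+1$ teach $u$ exactly when $\sum_i\sigma(-\langle u,z_i\rangle)z_i=\nabla\ell_{\overline D}(u)$. Taking the inner product with $u$ shows that $n\xi_{\max}\ge G$ is necessary.

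Conversely, let $n\ge1$ and $n\xi_{\max}\ge G$. The range of $t\mapsto t\sigma(-t)$ is $(-\infty,\xi_{\max}]$, so some $t$ satisfies $t\sigma(-t)=G/n$. The vector $z=\nabla\ell_{\overline D}(u)/(n\sigma(-t))$ has $\langle u,z\rangle=t$, and $n$ copies of it teach $u$. Minimizing over $K_\epsilon$ gives the formula.

When $\beta=0$, every positive multiple of $u^\dagger$ lies in $K_\epsilon$, and $G\to0$ as the multiple tends to zero. ∎

## B Proofs of Sections 5 and 6

**Proof of Proposition 6.1.** Put $\omega=\beta(\theta-\theta_\mu)$. The DPO score of $\theta$ equals the RLHF score of $\omega$, and $\lambda\|\theta-\theta_\mu\|^2=(\lambda/\beta^2)\|\omega\|^2$. Moreover, $\pi_\theta\propto\mu\,e^{\langle\omega,\phi\rangle/\beta}$ is the regularized optimal policy for $\omega$. The two learners thus return the same policy on every dataset. ∎

**Proof of Theorem 5.1.** In a bandit, the regularized optimal policy for $r$ is proportional to $\mu e^{r/\beta}$. For $r=\beta\log(\pi_u/\mu)$ it equals $\pi_u$, so DPO is an instance of regularized RLHF. For an $R$-bounded model,
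$$\frac{\pi_u(a|s)}{\mu(a|s)}=\Big(\sum_{a'}\mu(a'|s)\,e^{-f_u(s,a,a')/\beta}\Big)^{-1}\le e^{R/\beta}.$$
We may therefore take $C_{\rm cov}=\min\{A,e^{R/\beta}\}$, and Theorem 4.2 gives (a).

In Appendix A.3, the DPO score of $\pi_f$ at $(s,1,0)$ is $f(s)$. DPO over these policies, with the same penalties, has the same loss and output as RLHF. This gives (b).

Loglinear DPO is a linear model, so Theorem 4.5 and Proposition 4.7 apply. The instances of Proposition 4.6 have loglinear $\mu$ and transfer by Proposition 6.1. This gives (c). ∎

## C Technical Lemmas

**Lemma C.1 (Unbiased Farey rounding).** *Let $p\in(0,1)$ and $q>1/\min\{p,1-p\}$. There is a random pair of integers $(k,j)$ with*
$$1\le j\le k-1,\qquad|j-kp|\le1/q,\qquad\mathbb E[j-kp]=0,\qquad\mathbb Ek\le q.$$

*Proof.* We maintain integer pairs $(k_+,j_+)$ and $(k_-,j_-)$, initially $(1,1)$ and $(1,0)$. Their errors are $a_+=j_+-k_+p$ and $a_-=k_-p-j_-$. While both errors are positive and the larger exceeds $1/q$, we replace a pair with the larger error by the sum of the two pairs.

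Each step subtracts the smaller error from the larger. It preserves
$$a_+,a_-\ge0,\qquad k_+a_-+k_-a_+=1,\qquad a_++a_->1/q.$$
The last property holds because the new sum of the errors is the old maximum.

The procedure terminates. Consecutive replacements of one pair reduce its error by a fixed positive amount, so an infinite run would replace both pairs infinitely often. Then $k_+,k_-\to\infty$, which forces $\max\{a_+,a_-\}\le1/\min\{k_+,k_-\}\to0$, a contradiction.

At termination, output $(k_\pm,j_\pm)$ with probability $a_\mp/(a_++a_-)$. Then $\mathbb E[j-kp]=0$ and $\mathbb Ek=1/(a_++a_-)<q$. If one error is zero, that pair is output with probability one. Otherwise both errors are at most $1/q$. Finally, $j\ge kp-1/q>0$ and $k-j\ge k(1-p)-1/q>0$. ∎

**Lemma C.2 (From scores to policies).** *Let $g=f_u-f_{u^\dagger}$. Let $\zeta_{s,a}$ and $\zeta$ be as in Appendix A.1, and put $\zeta_0=\sum_{s,a}\rho(s)\pi^\dagger(a|s)\zeta_{s,a}$.*

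*(a) If $\beta>0$, then $\displaystyle\|\pi_u-\pi^\dagger\|_1\le\frac{3C_{\rm cov}}{\beta(1-\gamma)}\,\mathbb E_\zeta|g|$.*

*(b) If $\beta>0$, then $\displaystyle\|\pi_u-\pi^\dagger\|_1\le\frac{\mathbb E_{\zeta_0}|g|}\beta+\frac{\|g\|_\infty^2}{\beta^2(1-\gamma)}$.*

*(c) If $\beta=0$, then $\displaystyle\|\pi_u-\pi^\dagger\|_1\le\frac{2C_{\rm cov}}{(1-\gamma)\Delta^2}\,\mathbb E_\zeta g^2$, and the distance is zero when $\|g\|_\infty<\Delta$.*

*Proof.* Write $r^\dagger=r_{u^\dagger}$ and $\pi=\pi_u$. Let $U=V^{\pi^\dagger}_{r_u-r^\dagger}$ and $h=Q^{\pi^\dagger}_{r_u-r^\dagger}-U$. Then
$$h(s,a)=\mathbb E_{\zeta_{s,a}}g,\qquad\sum_a\pi^\dagger(a|s)h(s,a)=0,\qquad r_u=r^\dagger+h+U-\gamma PU.$$
The term $U-\gamma PU$ adds $U(s)$ to the value of every policy from $s$. So $r_u$ and $r^\dagger+h$ have the same optimal policies, with or without regularization.

*The regularized case.* The optimal regularized value $\mathcal V_r$ and its policy satisfy $\pi_r=\mu\exp((r+\gamma P\mathcal V_r-\mathcal V_r)/\beta)$ (see Geist et al., 2019). With $W=\mathcal V_{r^\dagger+h}-\mathcal V_{r^\dagger}$, this gives
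$$\pi/\pi^\dagger=\exp\big((h+\gamma PW-W)/\beta\big).\tag{11}$$
We have $W\ge0$, because adding $h$ does not change the value of $\pi^\dagger$. We also have $W\le V_h^\pi$, because the regularized value of $\pi$ under $r^\dagger$ is at most $\mathcal V_{r^\dagger}$.

Using (11), the inequality $1-e^y\le-y$, and the fact that $h(s,\cdot)$ has mean zero under $\pi^\dagger$,
$$\sum_a|\pi(a|s)-\pi^\dagger(a|s)|=2\,\mathbb E_{\pi^\dagger}\big(1-\pi/\pi^\dagger\big)_+\le\frac{\mathbb E_{\pi^\dagger}|h(s,\cdot)|+2W(s)}\beta.\tag{12}$$

For (a), average (12) over $\rho$. We have $\rho(s)\pi^\dagger(a|s)\le d^{\pi^\dagger}(s,a)/(1-\gamma)$ and $\mathbb E_\rho W\le\mathbb E_{d^\pi}|h|/(1-\gamma)$. Both occupancy measures are at most $C_{\rm cov}\nu$, and $\mathbb E_\nu|h|\le\mathbb E_\zeta|g|$ by Jensen's inequality.

For (b), multiply (11) by $\pi^\dagger$, sum over actions and apply Hoeffding's lemma:
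$$W(s)=\beta\log\mathbb E_{\pi^\dagger}e^{(h+\gamma PW)/\beta}\le\gamma\|W\|_\infty+\frac{\|g\|_\infty^2}{2\beta}.$$
Hence $\|W\|_\infty\le\|g\|_\infty^2/(2\beta(1-\gamma))$. Substituting in (12) and averaging over $\rho$ proves (b).

*The unregularized case.* Let $w$ be the mass that $d^\pi$ gives to pairs with $a\ne\pi^\dagger(s)$. The function $h$ vanishes on all other pairs. The performance difference identity (Kakade and Langford, 2002) gives
$$0\le(1-\gamma)\,\mathbb E_\rho\big[V_{r_u}^\pi-V_{r_u}^{\pi^\dagger}\big]=\mathbb E_{d^\pi}\big[Q_{r_u}^{\pi^\dagger}-V_{r_u}^{\pi^\dagger}\big]\le-\Delta w+\mathbb E_{d^\pi}h.$$
Since $\mathbb E_{d^\pi}h\le w\|g\|_\infty$, the condition $\|g\|_\infty<\Delta$ forces $w=0$. In general, the Cauchy–Schwarz inequality gives $\Delta^2w\le\mathbb E_{d^\pi}h^2\le C_{\rm cov}\mathbb E_\zeta g^2$. Finally, $\|\pi-\pi^\dagger\|_1\le2w/(1-\gamma)$. ∎

**Lemma C.3 (Sparse design).** *For a linear model and a distribution $\zeta_0$ on $\mathcal X$, there are at most $4(d+1)$ vectors $z_i\in Z$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le9$ such that, for all $v$,*
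$$\sum_i\alpha_i\langle v,z_i\rangle^2\ge\tfrac12\max\big\{\mathbb E_{\zeta_0}f_v^2,\ \|f_v\|_\infty^2/d\big\}.$$

*Proof.* We use two published results.

- (Kiefer and Wolfowitz, 1960.) A compact spanning set $Z\subset\mathbb R^d$ carries a probability measure $\chi$ with $\max_{z\in Z}\langle v,z\rangle^2\le d\,\mathbb E_\chi\langle v,z\rangle^2$ for all $v$.
- (Batson et al., 2012.) For finitely many $y_i\in\mathbb R^n$, there are $s_i\ge0$, at most $4n$ of them nonzero, with $\sum_iy_iy_i^\top\preceq\sum_is_iy_iy_i^\top\preceq9\sum_iy_iy_i^\top$.

Mix $\chi$ equally with the law of $z(x)$ under $\zeta_0$. By Carathéodory's theorem, the mixture has the same second moment matrix as a finitely supported distribution on $Z$, with masses $p_i$ at points $z_i$. Apply the second result to $y_i=\sqrt{p_i}\,(z_i,1)\in\mathbb R^{d+1}$ and set $\alpha_i=s_ip_i$. Testing the lower inequality on $(v,0)$ gives the displayed bound. Testing the upper inequality on $(0,1)$ gives $\sum_i\alpha_i\le9$. ∎
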